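# Undirected-percolation exponents in spreading processes without time-scale separation on high-dimensional lattices

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the nodes of a network can activate spontaneously, cascades of activity merge into larger avalanches called causal webs. Simulations and a loop-free calculation suggest that any such drive changes the critical exponents from those of directed percolation to those of undirected percolation. We prove this for the static exponents on sufficiently spread-out lattices in $d\ge7$ spatial dimensions. The proof covers the part of the critical line where the spontaneous activation probability $p$ is small. When $d$ is large, it covers the entire line except its directed end point. In these cases the transition is sharp and continuous, with $\gamma=\beta=1$ and $\sigma=1/2$ as $p$ is varied. The critical size distribution has exponent $3/2$ below a size of order $p^{-2/3}$ and $5/2$ above it. For weak drive, we also confine the temporal and spatial correlation exponents, and the duration exponent, to intervals that shrink to $1/2$, $1/2$ and $7$ as the drive vanishes. The proof uses a two-point function defined between whole cascades.

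## I. Introduction

Spreading on a network is usually studied one cascade at a time. The threshold is then a directed-percolation transition, whose mean-field size exponent $3/2$ is the standard benchmark for neuronal avalanches [1]. In a large neural system, however, new cascades begin before old ones end. Spontaneous activation removes the absorbing state and rounds off the transition [2]. Avalanches can still be defined as *causal webs*, the clusters of activations joined by links of the network [3].

Korchinski, Orlandi, Son and Davidsen [4] proposed that causal webs have a true critical line. They argued that all of it, apart from the undriven end point, has the exponents of *undirected* percolation. They also predicted two power laws in the size distribution, and they measured a duration exponent near $7$. Their evidence consists of simulations and of generating functions on a network without loops. Related crossovers had been studied by physical methods [5,6].

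Rigorous mean-field exponents are known for directed percolation [7–9], Bernoulli percolation [10,11] and marked random connection models [12,13]. Duminil-Copin, Markar, Panis and Slade [14] recently gave a general method based on two differential inequalities whose constants almost match. For clusters of the contact process at a fixed time, sharpness has been proved [15,16]. For Poisson clouds of independent random sets, the existence of a transition has been studied [17].

To our knowledge, none of this work gives exponents for causal webs. Cascades share links, so they are dependent. Their characteristic size diverges as the drive is removed. Moreover, two cascades that touch tend to touch in several places, so point-to-point bounds lose a constant factor at every merger.

Here we prove the predicted static exponents, and the crossover between the two power laws, on high-dimensional spread-out lattices. The result holds for weak drive when $d\ge7$, and for all drives on the critical line when $d$ is large. Section II states the results, and the appendices contain the proofs.

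## II. Results

### A. Model

Sites are the points of space-time $V=\mathbb Z^d\times\mathbb Z$, with origin $o$. An arrow runs from $(x,t)$ to $(y,t+1)$ whenever $0<\|x-y\|_\infty\le L$, so each site has $k=(2L+1)^d-1$ parents. Independently, each arrow is *open* with probability $q$, and each site is a *seed* with probability $p=1-e^{-h}$.

Write $u\to v$ if a directed open path, possibly of length zero, leads from $u$ to $v$. The *cascade* of $u$ is $\mathcal C_u=\{v:u\to v\}$. A site is *active* if it lies in the cascade of a seed. A site with $j$ active parents is thus active with probability $1-(1-p)(1-q)^j$. This is the stationary form of the model of [4].

Write $u\sim v$ if $u=v$ or if an arrow, open or not, joins the two sites. The *webs* are the $\sim$-components of the active set. Let $W$ be the web containing $o$, which is empty if $o$ is inactive.

The mean cascade size is $\ell=\mathbb E|\mathcal C_o|$, and $q_*=\sup\{q:\ell<\infty\}$ is the directed critical point. For $d>4$ and large $L$, one has $\ell\asymp(q_*-q)^{-1}$ [7], where $\asymp$ means equality up to constant factors. We fix $q<q_*$ and vary $p$.

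The giant fraction is $g=\mathbb P(|W|=\infty)$, and the critical line is $p_c(q)=\sup\{p:g=0\}$. The number per site of webs of size at least $s$ is
$$\mathcal N(s)=\mathbb E\big[|W|^{-1};|W|\ge s\big].$$
The law $\mathbb P_c$ of a typical web is the law of a nonempty $W$ weighted by $|W|^{-1}/\mathcal N(1)$. The susceptibility and the size cut-off are
$$\chi=\langle s^2\rangle_c=\frac{\mathbb E|W|}{\mathcal N(1)},\qquad s_\xi=\frac{\mathbb E|W|^2}{\mathbb E|W|}.$$

### B. Critical exponents

**Theorem 1.** *Let $d\ge7$ and $L\ge L_0(d)$. There is $q_0=q_0(d,L)<q_*$ such that the following statements hold for all $q\in[q_0,q_*)$. If $d$ is at least an absolute constant $d_0$, one can take $q_0=0$.*

*(a) One has $p_c\asymp\ell^{-3}$, and for $0<p<p_c$,*
$$\chi\asymp\frac{\ell^3}{1-p/p_c},\qquad s_\xi\asymp\frac{\ell^2}{(1-p/p_c)^2}.$$

*(b) At $p=p_c$ all webs are finite, and with $s_m=p_c^{-2/3}$,*
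$$\mathbb P_c(\text{size}\ge s)\asymp\begin{cases}s^{-1/2},&1\le s\le s_m,\\ s_m\,s^{-3/2},&s\ge s_m.\end{cases}$$

*(c) As $p\downarrow p_c$, $g\asymp p-p_c$.*

*The constants in (a) and (b) depend only on $d$ and $L$. Those in (c) may also depend on $q$.*

Directed percolation also scales time and space differently. To examine this, let $\Gamma(x,y)$ be the probability that $x$ and $y$ lie in the same web. For each of the $d+1$ coordinates $j$, define
$$\xi_j^2=\frac{\sum_y y_j^2\,\Gamma(o,y)}{\sum_y\Gamma(o,y)},\qquad D_j=\sup_{x,y\in W}|x_j-y_j|.$$
For the time coordinate, $D_j$ is the duration of the web.

**Theorem 2.** *Let $d\ge7$, $L\ge L_0(d)$ and $\eta>0$. There is $q_1=q_1(d,L,\eta)<q_*$ such that, for each $q\in[q_1,q_*)$ and each coordinate $j$,*
$$(p_c-p)^{-1/2+\eta}\le\xi_j\le(p_c-p)^{-1/2-\eta}$$
*for all $p<p_c$ close enough to $p_c$. At $p=p_c$, for all large $t$,*
$$t^{-6-\eta}\le\mathbb P_c(D_j\ge t)\le t^{-6+\eta}.$$

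**Table I.** Exponents, with $\tau$ and $\alpha$ read from cumulative tails. The last two rows require $q\ge q_1$.

| Quantity | Exponent | Directed, $p=0$ | Proved for $p>0$ |
|---|---|---|---|
| Size distribution | $\tau$ | $3/2$ | $5/2$ above $s_m$ |
| $\langle s^2\rangle_c$ | $\gamma$ | $3$ | $1$ |
| Size cut-off | $1/\sigma$ | $2$ | $2$ |
| Order parameter | $\beta$ | $1$ | $1$ |
| Correlation time and length | $\nu_\parallel,\nu_\perp$ | $1,\ 1/2$ | both within $\eta$ of $1/2$ |
| Duration distribution | $\alpha$ | $2$ | within $\eta$ of $7$ |

### C. A two-point function for cascades

For finite sets $A$ and $B$, write $A\leftrightarrow B$ if there is a sequence $a\sim v_1\sim\dots\sim v_n\sim b$ with $a\in A$, $b\in B$, $n\ge0$ and all $v_i$ active. Set
$$\mathcal T(A,B)=\mathbb P(A\leftrightarrow B),\qquad T(x,y)=\mathcal T(\{x\},\{y\}),\qquad\rho=\sum_yT(o,y).$$
A subscript $h$ indicates the drive when needed. At $h=0$, $T$ equals $J(x,y)=\mathbf 1(x\sim y)$ and $\rho$ equals $\kappa=2k+1$.

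Give a possible cascade $A$ with root $u$ the weight $\mu(A)=\mathbb P(\mathcal C_u=A)$. Powers of $\mathcal T$ are taken with respect to $\mu$. For example, $\mathcal T^2(A,B)=\sum_D\mathcal T(A,D)\mu(D)\mathcal T(D,B)$.

Let $\mathcal S$ be the set of possible cascades rooted at $o$. For $\omega$ in the torus $[-\pi,\pi]^{d+1}$, the kernel
$$\hat{\mathcal T}(\omega)(A,B)=\sum_{z\in V}\mathcal T(A,B+z)e^{i\omega\cdot z}$$
is Hermitian on $L^2(\mathcal S,\mu)$. Put $\lambda(h)=\|\hat{\mathcal T}_h(0)\|\in(0,\infty]$ and $\lambda_0=\lambda(0)$.

This two-point function counts a merger once, however many contacts it involves. As a result, the mean-field equation $\lambda'=\lambda^2$ is nearly exact.

To state this, let $G(u,v)=\mathbb P(u\to v)$ and $m=\mathbb E|\mathcal C_o|^2$. Hats denote Fourier transforms, and $\int$ denotes the average over the torus.

**Proposition 3.** *Let $d\ge7$, $L\ge4$ and $q<q_*$. Suppose that, for some $\Theta\ge1$,*
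$$m\ge\ell^3/\Theta,\qquad\int|\hat G|^4\le\Theta,\qquad\int|\hat G|^4\hat J^2\le\Theta\kappa.\tag{1}$$
*Suppose also that*
$$\zeta:=(\kappa\ell)^{-1/2}+(\kappa\ell)^{-2}\int|\hat G|^6|\hat J|^3$$
*is at most $\zeta_0$. Then there is $h_*<2/\lambda_0$ such that $\lambda(h)<\infty$ exactly when $h<h_*$, and*
$$(1-C\zeta)(h'-h)\le\frac1{\lambda(h)}-\frac1{\lambda(h')}\le h'-h\qquad(0\le h<h'\le h_*).\tag{2}$$
*The positive constants $\zeta_0$ and $C$ depend only on $\Theta$, and $C\zeta_0\le1/4$.*

Appendices A–C prove the proposition, and Appendix D checks its hypotheses. Appendices E and F deduce the theorems.

The strategy of iterating almost matching inequalities follows [14], and operator-valued two-point functions appear in [12,13]. We pass from the susceptibility to the other exponents by the entropy method of [18,19] and the decision-tree method of [20]. The main new steps are the merging inequality for dependent cascades (Appendix B) and the Fourier argument that controls its error (Appendix C).

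## III. Discussion

### A. General model observations

Weak drive supplies its own small parameter, since $\zeta=O(\ell^{-1/2})$. Large cascades act as long-range links, and loops made of such links are rare. The condition $d>6$ enters through the convergence of $\int|\hat G|^4$, which controls the number of contacts between two touching cascades.

Several questions remain open. We do not treat $d\le6$, or strong drive when $7\le d<d_0$. The critical line is approached only in the $p$ direction. Theorem 2 does not establish the exact values $\nu_\parallel=\nu_\perp=1/2$ and $\alpha=7$ at fixed drive, although it excludes the directed values of $\nu_\parallel$ and $\alpha$.

### B. Critical brain hypothesis

These lattices are not models of cortex. They do show that a continuously driven network with loops can have a true critical point, at a coupling where isolated cascades are subcritical. They also show that a measured exponent $3/2$ need not be the asymptotic one. At weak drive it holds up to sizes of order $p^{-2/3}$, even though the exponent at larger sizes is $5/2$.

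## IV. Conclusions

On sufficiently spread-out lattices with $d\ge7$, arbitrarily weak spontaneous activation gives causal webs the static mean-field exponents of undirected percolation. For large $d$, this holds along the whole driven critical line. The directed size exponent survives below the merging size $p^{-2/3}$, as predicted in [4].

## Appendix A: Methods

In Appendices A–C we assume (1). Constants $c,C$ depend only on $\Theta$ unless stated otherwise.

Products of translation-invariant kernels on $V$ are convolutions, and $\check F(x,y)=F(y,x)$. For $F\ge0$, write $F\preceq f$ if $F$ is bounded pointwise by a summable kernel whose Fourier transform has modulus at most $f$. If $F_i\preceq f_i$ for each $i$, then $(F_1\cdots F_n)(o,o)\le\int f_1\cdots f_n$.

### 1. Disjoint occurrence

A *witness* for an event is a finite set of open arrows and seeds that forces it. We use the following form of the van den Berg–Kesten (BK) inequality [21]. Take a family of $n$-tuples, each consisting of pairwise disjoint finite sets of variables. The probability that some tuple is entirely open does not decrease if the $i$th set of every tuple is read in the $i$th of $n$ independent configurations.

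To see this, reduce to a finite family and split the variables into copies one at a time. Given all other variables, either the event ignores the split variable, or it now needs only one of a nonempty set of copies to be open.

Define
$$K(x,y)=\sum_{A\ni x,y}\mu(A),\qquad K_3(x,y)=\sum_{A\ni x,y}\mu(A)|A|.$$
Applying BK at the branch points gives the tree-graph bounds [10]
$$K\le\ell\check GG,\qquad K_3\le\ell^3\check GG+\ell^2\check G^2G+\ell^2\check GG^2.$$
Hence
$$K\preceq\ell|\hat G|^2,\quad K_3\preceq3\ell^3|\hat G|^2,\quad m\le\ell^3,\quad\mathbb E|\mathcal C_o|^3\le3\ell^5.\tag{A1}$$

For $q<q_*$, the size $|\mathcal C_o|$ has an exponential tail and $\ell$ is continuous in $q$ [10]. By time reflection, the backward cluster $\{u:u\to o\}$ has the same size distribution.

We will often use
$$\mathcal T(A,B)\le\sum_{x\in A,\,y\in B}T(x,y),\qquad\sum_B\mu(B)|B|\,\mathcal T(x,B)\le m\rho.\tag{A2}$$

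### 2. Chains of cascades

Let each active site that is not a seed choose, by a fixed rule, one active parent joined to it by an open arrow. This divides the active set into disjoint open *trees*, each rooted at a seed. If $A\leftrightarrow B$, then a chain of distinct touching trees, possibly empty, leads from $A$ to $B$. Distinct trees use disjoint variables.

Obtain the seeds at drive $h+\Delta$ by adding independent seeds of intensity $\Delta$ to those at drive $h$. Cut a chain at the trees whose roots are not old seeds. Then BK gives, for all finite sets,
$$\mathcal T_{h+\Delta}\le\sum_{i\ge0}\Delta^i\,\mathcal T_h^{\,i+1}.\tag{A3}$$
Thus $1/\lambda$ is nonincreasing and $1$-Lipschitz. This is the upper bound in (2).

Put $K^{(0)}=K$, and for $i\ge1$ put
$$K^{(i)}(x,y)=\sum_{A\ni x,\,B\ni y}\mu(A)\mathcal T^i(A,B)\mu(B).$$
Its transform is $\langle w_\omega,\hat{\mathcal T}(\omega)^iw_\omega\rangle$, where $w_\omega(A)=\sum_{x\in A}e^{i\omega\cdot x}$ satisfies $\|w_\omega\|^2\le m$.

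If $\Delta\lambda<1$, then (A2) and (A3) give $T_{h+\Delta}\le T_h+F$, where
$$F=\sum_{i\ge0}\Delta^{i+1}TK^{(i)}T,\qquad|\hat F|\le\frac{\Delta m|\hat T|^2}{1-\Delta\|\hat{\mathcal T}(\omega)\|}.\tag{A4}$$
Cutting a chain at its first and last trees gives
$$\Gamma\le hK+h^2K^{(1)},\qquad\Gamma\le T\le J+J\Gamma J.\tag{A5}$$

By (A2), $\hat{\mathcal T}(\omega)$ has Hilbert–Schmidt norm at most $m\rho$. Together with (A5), this yields
$$\lambda/m\le\rho\le\kappa+\kappa^2hm(1+h\lambda).$$
So $\lambda$, $\rho$ and $\mathbb E|W|$ are finite together. By (A4), $\rho$ is continuous where it is finite.

### 3. The undriven operator

Let $\mathcal C,\mathcal C'$ be independent copies of $\mathcal C_o$. Let $X_z$ count the pairs $x\sim y$ with $x\in\mathcal C$ and $y\in\mathcal C'+z$. Then
$$\sum_z\mathbb E\big[|\mathcal C||\mathcal C'|X_z\big]=\kappa m^2,$$
$$\sum_z\mathbb E\big[|\mathcal C||\mathcal C'|X_z^2\big]=(K_3JK_3J)(o,o)\le9\Theta\kappa\ell^6.$$
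Cauchy–Schwarz gives
$$m\lambda_0\ge\langle w_0,\hat{\mathcal T}_0(0)w_0\rangle\ge\frac{\kappa m^4}{9\Theta\ell^6}.$$
Combining these bounds, for $h\le2/\lambda_0$ we have
$$\lambda_0\asymp\kappa\ell^3,\qquad h\ell^3\le C/\kappa,\qquad\rho\asymp\lambda/\ell^3\asymp\kappa\lambda/\lambda_0.\tag{A6}$$

## Appendix B: Merging of cascades

Define the triangle diagram
$$\nabla(h)=\int|\hat G|^6|\hat T_h|^3.$$
It is continuous where $\lambda<\infty$, because $|\hat T_{h'}-\hat T_h|\le|\rho(h')-\rho(h)|$.

**Lemma 4.** *If $h<2/\lambda_0$ and $\lambda(h)<\infty$, the lower right derivative of $\lambda$ at $h$ is at least $(1-\epsilon(h))\lambda^2$, where*
$$\epsilon(h)=C\big[(\kappa\ell)^{-1/2}+(\kappa\ell)^{-2}\nabla(h)\big].$$

### 1. Pivotal seeds

For a finite set $A$, define
$$N_A=\{v:A\leftrightarrow v\},\qquad W_A=\{v\in N_A:v\text{ is active}\},\qquad S_A=\{u:u\to N_A\}.$$
The set $W_A$ is closed under following open arrows. Every connection from $A$ has a witness made of seeds in $W_A$ and arrows starting in $W_A$. Such a witness is disjoint from any open path stopped at its first site in $N_A$. It is also disjoint from any open path ending outside $W_A$. In particular, for every $h$,
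$$\mathbb P(u\in S_A)\le\sum_vG(u,v)\mathcal T(A,v).\tag{B1}$$

Realize all drives together by giving each site an exponential clock, which makes it a seed when it rings. At most one ring creates a given connection. Therefore $\mathcal T_{h'}-\mathcal T_h\ge\int_h^{h'}R_x\,dx$, where
$$R(A,B)=\sum_u\mathbb P\big(u\in S_A,\ B\cap N_A=\emptyset,\ \mathcal C_u\leftrightarrow B\big).$$

Say that a connection holds *off* $X$ if it holds when only seeds and arrows inside $V\setminus X$ can cause activation. Write $\mathcal T^{\setminus X}$ for its probability.

The sets $N_A$ and $S_A$ are finite, since $\rho<\infty$. No open arrow enters $S_A$ from outside. Hence the event $\{N_A=N,\ S_A=S,\ \mathcal C_u=D\}$ is determined by the seeds in $S$, the arrows ending in $S$ and the arrows starting in $D$. It is independent of the process off $S\cup D$. Consequently
$$R(A,B)\ge\sum_u\mathbb E\big[\mathbf 1(u\in S_A,\ B\cap N_A=\emptyset)\,\mathcal T^{\setminus(S_A\cup\mathcal C_u)}(\mathcal C_u,B)\big].$$
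Similarly, $\mathbb P(u\in S_A\mid\mathcal C_u=D)\ge\mathcal T^{\setminus D}(A,D)$.

It follows that $R\ge\mathcal T^2-E_1-E_2-E_3$, where
$$\begin{aligned}
E_1&=\sum_D\mu(D)\big[\mathcal T(A,D)\mathcal T(D,B)-\mathcal T^{\setminus D}(A,D)\mathcal T^{\setminus D}(D,B)\big],\\
E_2&=\sum_u\mathbb E\big[\mathbf 1(u\in S_A,\ B\cap N_A\ne\emptyset)\,\mathcal T(\mathcal C_u,B)\big],\\
E_3&=\sum_u\mathbb E\big[\mathbf 1(u\in S_A)\,\big(\mathcal T^{\setminus\mathcal C_u}-\mathcal T^{\setminus(S_A\cup\mathcal C_u)}\big)(\mathcal C_u,B)\big].
\end{aligned}$$
We measure an error by
$$[E]=\sum_{A\in\mathcal S}\sum_B\mu(A)|A|\,E(A,B)\,\mu(B)|B|.$$
The goal is to show that $[E_1+E_2+E_3]\le\epsilon(h)\rho^2\ell^9$.

### 2. Errors without a loop

Suppose that $A\leftrightarrow D$ holds, but not off $D$. Call an active site *good* if its tree path from the root avoids $D$. Along a connection from some $x\in A$ to $D$, let $a$ be the first intermediate site that is not good. Its tree path contains a site $z\in D$.

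This tree path is disjoint from the tree paths of the earlier intermediate sites. Otherwise they would share a root, and following the path from that root until it first meets $D$ would connect $A$ to $D$ off $D$.

By BK, and summing over the root,
$$\mathcal T(A,D)-\mathcal T^{\setminus D}(A,D)\le h\ell\sum_{x\in A,\,z\in D}(T\check G)(x,z).$$
Each of $A$, $D$ and $B$ contributes a factor $m$ to $[E_1]$. Thus
$$[E_1]\le2h\ell^2m^3\rho^2\le C\rho^2\ell^9/(\kappa\ell).\tag{B2}$$

In $E_2$ and $E_3$, take a union bound over the site $y\in\mathcal C_u$ at which the connection to $B$ starts. In each case, the terms with $y\in W_A$ contribute at most
$$E_4=\sum_{u,y}\mathbb P(u\to y,\ y\in W_A)\,\mathcal T(y,B).$$

Suppose that $u\to y\in W_x$, where $x\in A$. Let $v$ be the first site of the path that lies in $W_x$. The part $u\to v$ is disjoint from a witness for $\{v\in W_x,\ v\to y\}$, and summing it over $u$ gives a factor $\ell$.

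Some seed $u'$ satisfies $u'\to v$, and then $x\leftrightarrow\mathcal C_{u'}$. This connection holds off $\mathcal C_{u'}$, because a path that activates a site outside $\mathcal C_{u'}$ avoids $\mathcal C_{u'}$. Conditioning on the arrows starting in $\mathcal C_{u'}$ gives
$$\sum_{u,y}\mathbb P(u\to y,\ y\in W_x)\le h\ell\sum_{u',a,v,y}T(x,a)\,\mathbb P(u'\to a,\ u'\to v\to y)\le2h\ell^5\rho.$$
In the last step, the path to $a$ branches off either before or after $v$, and each case has four lines. Hence
$$[E_4]\le2h\ell^5m^2\rho^2\le C\rho^2\ell^9/(\kappa\ell).\tag{B3}$$

### 3. Errors with a loop

Let $E_2'$ and $E_3'$ collect the remaining terms, those with $y\notin W_A$. Define
$$\begin{aligned}
H(a,b)&=\sum_A\mu(A)|A|\,\mathbb P(a,b\in N_A),\\
Q_0(y,b)&=\sum_{A,u}\mu(A)|A|\,\mathbb P(u\to y,\ y\notin W_A,\ u\in S_A,\ b\in N_A),\\
Q_1(y,z)&=\sum_{A,u}\mu(A)|A|\,\mathbb P(u\to y,\ y\notin W_A,\ u\in S_A,\ z\in S_A).
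\end{aligned}$$

*Bound on $H$.* If chains from $A$ to $a$ and to $b$ share no tree, they occur disjointly. Otherwise, follow the second chain from $b$ until it first uses a tree of the first chain. Three disjoint chains join that tree to $A$, $a$ and $b$. By BK and (A2),
$$H\le(1+hm\rho)\,TK_3T.$$
Since $\rho\ge\kappa$, (A6) gives $H\preceq C(\rho/\kappa)\ell^3|\hat G|^2|\hat T|^2$.

*Bound on $Q_0$.* Stop a path from $u$ at its first site $a\in N_A$. The events $\{u\to y,\ u\to a\}$ and $\{a,b\in N_A\}$ then occur disjointly. Thus $Q_0\le KH$.

*Bound on $Q_1$.* Take an open path from $z$, stopped at its first site $b\in N_A$. There are two cases.

- Suppose that no site of this path before $b$ lies in $\mathcal C_u$. Then the path is disjoint from both witnesses used for $Q_0$. This case contributes at most $KH\check G$.
- Otherwise, let $v\ne b$ be its first site in $\mathcal C_u$. Since $v\notin N_A$, there is a path $u\to v\to b$ with a branch to $y$, all of whose arrows start in $\mathcal C_u\setminus W_A$. These arrows, the path $z\to v$ and a witness for $b\in N_A$ are mutually disjoint. The branch leaves either before or after $v$. Summing over $A$, $u$ and $b$ gives at most $m\rho\ell^2(\check GG+\check G^2)\check G$.

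Therefore
$$Q_0\preceq C\frac\rho\kappa\ell^4|\hat G|^4|\hat T|^2,\qquad Q_1\preceq C\frac\rho\kappa\ell^4|\hat G|^5|\hat T|^2+2\rho\ell^5|\hat G|^3.$$

By translation invariance, we may fix $y=o$ instead of fixing the root of $A$. Summing over a site $b\in B\cap N_A$ gives
$$[E_2']\le(Q_0K_3T)(o,o)\le C\frac\rho\kappa\ell^7\nabla\le C\rho^2\ell^9\frac{\nabla}{(\kappa\ell)^2}.\tag{B4}$$

For $E_3'$, fix sets $D$ and $S$. Suppose that $y\leftrightarrow B$ holds off $D$ but not off $D\cup S$. Take a chain of trees for the process off $D$. In each tree, keep only the paths from the root to the sites where the chain enters and leaves. Some retained site $z$ must lie in $S$.

Let $a$ be the entry site of the tree containing $z$. Then $z$ lies on the branch to $a$, on the common stem, or on the other branch. Summing over the root and the exit site gives, for these three cases in order, the terms of
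$$Y(a,z)=\big(\ell^3\check G+\ell^2\check G^2+\ell^2\check GG\big)(a,z),\qquad Y\preceq3\ell^3|\hat G|.$$
The seed contributes a factor $h$. The earlier part of the chain contributes $T(y,a)$. The later part, summed over $B$, contributes $m\rho$. Hence
$$[E_3']\le hm\rho\,(TY\check Q_1)(o,o)\le C\rho^2\ell^9\left[\frac{\nabla}{(\kappa\ell)^2}+\frac1{\kappa\ell}\int|\hat G|^4|\hat T|\right].\tag{B5}$$

By Hölder's inequality and (1),
$$\int|\hat G|^4|\hat T|\le\nabla^{1/3}\Big(\int|\hat G|^3\Big)^{2/3}\le C\nabla^{1/3}.$$
By Young's inequality, $\nabla^{1/3}/(\kappa\ell)\le\nabla/(\kappa\ell)^2+(\kappa\ell)^{-1/2}$. So (B2)–(B5) give the required bound on $[E_1+E_2+E_3]$.

### 4. Proof of Lemma 4

The operator $\hat{\mathcal T}_h(0)$ is compact and has a nonnegative symmetric kernel. It therefore has a nonnegative unit eigenvector $\psi$ with eigenvalue $\lambda$. By (A2) and (A6),
$$\psi(A)\le\rho\sqrt m\,|A|/\lambda\le C|A|/\sqrt m.$$
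Test $\mathcal T_{h'}\ge\mathcal T_h+\int_h^{h'}R_x\,dx$ against $\psi$ and let $h'\downarrow h$. The term $\mathcal T^2$ contributes at least $\lambda^2$. The errors contribute at most $C\epsilon(h)\rho^2\ell^9/m\le C\epsilon(h)\lambda^2$. Enlarging the constant in $\epsilon$ completes the proof. ∎

## Appendix C: The triangle diagram

Throughout this appendix, $h\le2/\lambda_0$ and $\lambda(h)<\infty$. Fix an even integer $n\ge4$ and numbers $0<r<r'<n$ with $r'\le(d+1)/2$. Constants may also depend on $n$, $r$ and $r'$. Define
$$\phi(\omega)=1-\frac{\|\hat{\mathcal T}(\omega)\|^2}{\lambda^2},\qquad\Omega(x)=\{\omega:\phi(\omega)\le x\},\qquad I_n(h)=\int\Big|\frac{\hat G}{\ell}\Big|^6\Big|\frac{\hat T}{\rho}\Big|^n.$$

### 1. Level sets

The next lemma adapts a classical level-set argument for characteristic functions (see [22]) to operators.

**Lemma 5.** *For $0<x\le x_0:=1/25$, the normalized volume of $\Omega(x)$ is at most $Cx^{r'}I_n$.*

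*Proof.* We first locate $\Omega(x_0)$. We have
$$\hat{\mathcal T}(\omega)(A,B)=\mathbb E\sum_{z\in Z}e^{i\omega\cdot z},\qquad Z=N_A-B.$$
Here $Z=Z_0+U$, with $Z_0=(A\cup W_A)-B$ and $U=\{v:v\sim o\}$. The subset $Z'=Z_0+(U\setminus\{o\})$ contains at least half of $Z$.

Fix a coordinate $j$. Since $L\ge4$, every site of $Z'$ has another site of $Z'$ at displacement $2e_j$ or $-2e_j$. Thus $Z$ contains at least $|Z|/6$ disjoint pairs $\{z,z+2e_j\}$. Summing within these pairs gives $\phi(\omega)\ge(1-|\cos\omega_j|)/3$. Hence
$$\omega\in\Omega(x_0)\quad\Longrightarrow\quad2\omega\in(-1,1)^{d+1}\pmod{2\pi}.\tag{C1}$$

Next, let $|f|e^{i\varphi}$ be a top unit eigenvector of $\hat{\mathcal T}(\omega)^2$. Give the triple $(A,B,z)$ the weight
$$\lambda^{-2}\mu(A)\mu(B)\,|f(A)||f(B)|\,\mathcal T^2(A,B+z).$$
The total weight is at most $1$. With $\vartheta=\omega\cdot z+\varphi(B)-\varphi(A)$, the weighted sum of $\cos\vartheta$ equals $1-\phi(\omega)$. Test $\hat{\mathcal T}(2\omega)^2$ against $|f|e^{2i\varphi}$ and use $\cos2\vartheta\ge4\cos\vartheta-3$. This gives
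$$\phi(2\omega)\le4\phi(\omega).\tag{C2}$$

Put $\Omega^0(x)=\Omega(x)\cap(-1,1)^{d+1}$. By (C1) and (C2), doubling maps $\Omega(x/4)$ into $\Omega^0(x)$ for $x\le x_0$. Preimages under doubling have the same volume, so $|\Omega(x/4)|\le|\Omega^0(x)|$. On the cube, doubling is injective and multiplies volumes by $2^{d+1}$, so $|\Omega^0(x/4)|\le2^{-d-1}|\Omega^0(x)|$. Iterating,
$$|\Omega(x)|\le(16x/x_0)^{r'}|\Omega(x_0)|.$$

Finally, by (A1) and (A2),
$$\int\|\hat{\mathcal T}\|^n\le\int\operatorname{tr}\hat{\mathcal T}^{\,n}=\sum_{A\in\mathcal S}\mu(A)\mathcal T^n(A,A)\le(KT)^n(o,o)\le(\ell^3\rho)^nI_n.$$
Since $\lambda\asymp\ell^3\rho$, this shows that $|\Omega(x_0)|\le CI_n$. ∎

### 2. Iteration over scales

**Lemma 6.** *There is $\epsilon_0\in(0,1/4]$ such that, if $\epsilon\le\epsilon_0$ on $[0,h]$, then*
$$I_n(h)\le C\,I_n(0)\,(\lambda_0/\lambda(h))^r.$$

*Proof.* Take $h_1<h_2\le h$ with $M=\lambda(h_2)/\lambda(h_1)\le1/(2\epsilon_0)$. Unlabelled quantities refer to $h_1$. Integrating Lemma 4 gives
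$$(h_2-h_1)\lambda\le\frac{1-1/M}{1-\epsilon_0}\le1-\frac1{2M}.$$
The denominator in (A4) is therefore at least $\max\{1/(2M),\phi/2\}$. Thus $T_{h_2}\le T+F$, with
$$|\hat F|\le\frac{CM|\hat T|^2}{\rho(1+M\phi)},\qquad|\hat T+\hat F|\le\frac{CM|\hat T|}{1+M\phi}.\tag{C3}$$

Because $n$ is even, $\int|\hat G|^6|\hat T|^n$ is the squared $\ell^2$ norm of $G^3T^{n/2}$. It is therefore increasing in the nonnegative kernel $T$. Also, $\rho(h_2)\ge cM\rho$ by (A6). Hence
$$I_n(h_2)\le C\int\Big|\frac{\hat G}\ell\Big|^6\Big|\frac{\hat T}\rho\Big|^n(1+M\phi)^{-n}\le CM^{-n}I_n+C\int_{\Omega(x_0)}(1+M\phi)^{-n}.$$
By Lemma 5 and $r'<n$, the right side is at most $C'M^{-r'}I_n(h_1)$, with $C'$ independent of $M$.

Choose $M_0\ge2$ with $C'M_0^{-r'}\le M_0^{-r}$, and set $\epsilon_0=1/(2M_0)$. Iterate with ratio $M_0$, using a smaller ratio in the last step. ∎

### 3. Proof of Proposition 3

Take $n=4$, $r=7/2$ and $r'=15/4$. Suppose that $\epsilon\le\epsilon_0$ on $[0,h]$. Divide $[0,h]$ at the points $h_i$ where $\lambda(h_i)=2^i\lambda_0$, and let $T^{[i]}$ be the increment of $T$ over the $i$th interval.

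Then $0\le T^{[i]}\le F$, where $F$ satisfies (C3) at $h_i$ with $M\le2$. By Parseval's identity and Lemma 6,
$$\int|\hat G|^6|\hat T^{[i]}|^3\le\hat F(0)\int|\hat G|^6|\hat F|^2\le C\ell^6\rho(h_i)^3I_4(h_i)\le C2^{-i/2}\nabla(0).$$
The last step uses $\rho(h_i)\le C2^i\kappa$ and $\ell^6\kappa^3I_4(0)\le\nabla(0)$. Minkowski's inequality now gives $\nabla(h)\le C\nabla(0)$, and so $\epsilon(h)\le C''\zeta$.

Choose $\zeta_0$ so that $C''\zeta_0<\epsilon_0$. Since $\epsilon$ is continuous and $\epsilon(0)\le C''\zeta$, it cannot reach $\epsilon_0$ while $h\le2/\lambda_0$ and $\lambda<\infty$. In that range, $1/\lambda$ decreases at rate at least $1-C''\zeta\ge3/4$. It therefore vanishes at some $h_*\le4/(3\lambda_0)$, and (2) follows. ∎

## Appendix D: The small parameter

### 1. Weak drive

We use the following published bounds [8,9] (see also [23]). For $d>4$, $L\ge L_0(d)$, $q\le q_*$ and $t\ge1$,
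$$\sum_xG(o,(x,t))\le C,\qquad G(o,(x,t))\le\frac{C}{k\,t^{d/2}},\qquad\mathbb P(\mathcal C_o\text{ reaches time }t)\le\frac Ct.$$
Here, and throughout this subsection, constants depend only on $d$.

Cutting the cascade at time $\lceil\sqrt s\,\rceil$ and using Markov's inequality gives, for some $C_1\ge1$,
$$\mathbb P(|\mathcal C_o|\ge s)\le Cs^{-1/2},\qquad\mathbb E\big[|\mathcal C_o|;|\mathcal C_o|<s\big]\le C_1\sqrt s.\tag{D1}$$
Taking $s=(\ell/2C_1)^2$ shows that $m\ge s\ell/2\ge c\ell^3$.

Let $\Pi(u,v)=1/k$ if there is an arrow from $u$ to $v$, and $0$ otherwise. Then $|\hat J|\le1+2k|\hat\Pi|$.

Let $d\ge7$ and $i\in\{2,3\}$. At time $t\ge1$, each of $G^i$ and $\Pi G^i$ has sum at most $Ct^{i-1}$ and maximum at most $Ck^{-1}t^{i-9/2}$. Apply Parseval's identity, bounding each sum of squares by the sum times the maximum. For $i=3$ and $t>\ell$, use that the total mass is $\ell^3$. The result is
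$$\int|\hat G|^4\le C,\qquad\int|\hat G|^4\hat J^2\le C\kappa,\qquad\int|\hat G|^6\hat J^2\le C\kappa\ell^{3/2}.$$

Thus (1) holds with $\Theta=\Theta(d)$. Since $|\hat J|\le\kappa$, we also have $\zeta\le C\ell^{-1/2}$. Proposition 3 therefore applies whenever $\ell\ge\ell_0(d)$, uniformly in $L\ge L_0(d)$.

### 2. The rest of the critical line

Fix $d\ge7$, and take any sequence $L\to\infty$ with values of $q$ for which $\ell\le\ell_0(d)$. Since $kq\le\ell$, we may assume that $kq\to\varsigma$.

The numbers of sites in the first generations of $\mathcal C_o$ converge in law to those of a Poisson($\varsigma$) branching process. By Fatou's lemma, $\varsigma<1$ and $\liminf m\ge(1-\varsigma)^{-3}$, which is the second moment of the total progeny. Also $G\le\sum_t(kq\Pi)^t$, so $\limsup\ell\le(1-\varsigma)^{-1}$. Hence $m\ge\ell^3/2$ eventually.

For $t\ge1$, the quantity $k\int|\hat\Pi|^{2t}$ is at most $1$. By Riemann sums, it converges to
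$$\Big(\frac1\pi\int_{\mathbb R}\Big(\frac{\sin x}x\Big)^{2t}dx\Big)^d\le t^{-d/2},$$
where the bound is Ball's inequality [24]. Dominated convergence gives $\int|\hat G|^4\to1$ and
$$\limsup\ k\int|\hat G|^4|\hat\Pi|^{2i}\le\sum_{t\ge0}\frac{(t+1)^2}{(t+i)^{d/2}}\qquad(i=1,2).$$

For $i=1$ the sum is less than $3$, so (1) eventually holds with $\Theta=13$. For $i=2$, call the sum $a_d$. It tends to zero as $d\to\infty$, and
$$\int|\hat G|^4\hat J^4\le(16a_d+o(1))\kappa^3.$$
Cauchy–Schwarz and $|\hat G|\le\ell$ then give $\limsup\zeta\le15\sqrt{a_d}$.

Choose $d_0$ so that $15\sqrt{a_d}<\zeta_0(13)$ for all $d\ge d_0$. For such $d$, after increasing $L_0(d)$, Proposition 3 applies to every $q\in[0,q_*)$.

## Appendix E: Avalanche sizes

We now prove Theorem 1. Constants depend on $d$ and $L$. Write $h=(1-\delta)h_*$. By (2) and (A6),
$$h_*\asymp\ell^{-3},\qquad\rho(h)\asymp1/\delta.\tag{E1}$$
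Since $h_*\le C$, we have $p\asymp h$, and relative distances in $p$ and in $h$ are comparable.

To *test* a site means to read its backward cluster, the arrows ending in that cluster, and the seed variables in it. This determines whether the site is active.

### 1. Sharpness

Let $\partial_j$ be the sphere of radius $j$ about $o$ for the graph distance of $\sim$. Put $f_n(h)=\mathbb P(W\cap\partial_n\ne\emptyset)$ and $\Sigma_n=\sum_{i=0}^{n-1}f_i$.

Choose $j$ uniformly from $\{1,\dots,n\}$. Test the sites of $\partial_j$, and keep testing neighbours of sites found active, staying within distance $n$ of $o$. This determines whether $W$ meets $\partial_n$.

The seed at $u$, or an arrow into $u$, is read only if $u\in S_{\partial_j}$. Making $v$ a seed shows that $p\,\mathcal T(\partial_j,v)\le f_i$, where $i=(|j-\operatorname{dist}(o,v)|-1)^+$. By (B1), each variable is therefore read with probability at most $3\ell\Sigma_n/(pn)$.

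The decision-tree (OSSS) inequality [20, Theorem 2.5] bounds the variance of an increasing event by the sum, over variables, of the reading probability times the covariance. If a closed arrow is pivotal, then adding a seed at its head is also pivotal. By Russo's formula, the covariances thus sum to at most $(1+k)f_n'$. Since $1-f_n\ge e^{-h\ell}$, we obtain
$$f_n'\ge c_q\,\frac n{\Sigma_n}f_n\qquad\text{on }[h_*/2,2h_*].$$

By [20, Lemma 3.1], this inequality yields a threshold $h_1$ such that $f_n$ decays exponentially for $h<h_1$, while $g\ge c_q(h-h_1)$ for $h>h_1$. But $\mathbb E|W|$ is finite exactly when $h<h_*$, so $h_1=h_*$. This proves $p_c=1-e^{-h_*}\asymp\ell^{-3}$ and the lower bound in (c).

### 2. Large avalanches

Reveal all arrows. Then explore $W$ by tests, stopping when $W$ is exhausted or $s$ of its sites have been found. By (B1), the expected number of seed variables read is at most $\ell\rho$.

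Let $\delta\le1/2$ and $h_*\le h'\le(1+\delta)h_*$. Each seed variable has relative entropy at most $Ch_*\delta^2$ between the drives $h$ and $h'$. By the chain rule, the exploration has relative entropy $\mathcal D\le Ch_*\delta^2\ell\rho(h)$.

For any event, the probabilities $P$ and $P'$ under the two laws satisfy $|P-P'|^2\le2\max(P,P')\,\mathcal D$ [18,19]. Hence $P'\le2P+8\mathcal D$, and
$$\mathbb P_{h'}(|W|\ge s)\le\frac C{\delta s}+\frac{C\delta}{\ell^2}.$$
Letting $s\to\infty$ gives $g(p_c)=0$ and the upper bound in (c). Taking $\delta=\ell/\sqrt s$ gives
$$\mathbb P_{h_*}(|W|\ge s)\le\frac{C}{\ell\sqrt s}.\tag{E2}$$
For $s<4\ell^2$, (E2) follows instead from $\mathbb P(o\text{ is active})\le h_*\ell$.

If three sites lie in one web, then some tree is joined to them by three disjoint chains. With BK, (A1) and (A5), this gives, for every $h<h_*$,
$$\mathbb E|W|\le Cp\ell^3/\delta,\qquad\mathbb E|W|^2\le3h\ell^5\rho^3\le Cp\ell^5/\delta^3.\tag{E3}$$

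For $s\ge\ell^2$, choose $\delta=c_1\ell/\sqrt s$ with $c_1$ small. By (A5), $\mathbb E|W|\ge(\rho-\kappa)/\kappa^2\ge c/\delta$. By (E2), sizes below $s$ contribute at most $Cc_1/\delta$ to this mean, which is less than half of it. Cauchy–Schwarz and (E3) then give
$$\mathbb P_{h_*}(|W|\ge s)\ge\frac{(\mathbb E_h|W|)^2}{4\,\mathbb E_h|W|^2}\ge\frac c{\ell\sqrt s}.\tag{E4}$$
Also $\mathbb E|W|^2\ge s\,\mathbb E|W|/2$. So both bounds in (E3) are sharp for $\delta\le c_1$.

By (E2) and (E4), a fixed fraction of the tail above $s$ lies in $[s,Cs]$. At $p_c$ it follows that
$$\mathcal N(s)\asymp\ell^{-1}s^{-3/2}\asymp p_c\,\ell^2s^{-3/2}\qquad(s\ge\ell^2).\tag{E5}$$

### 3. Mergeless avalanches

Let $0<h\le h_*$. Condition on $o$ being a seed and on $\mathcal C_o=D$. Then $W=D$ unless one of at most $\kappa|D|$ neighbouring sites is active off $D$. By Jensen's inequality, each of these sites is active with probability at most $1-e^{-h\ell}$.

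Every finite web contains a seed. Therefore, by (D1),
$$\mathcal N(s)\le p\big[\mathbb P(|\mathcal C_o|\ge s)+\kappa h\ell^2\big]\le Cps^{-1/2}\qquad(1\le s\le\ell^2).$$

By Harris's inequality, $W=D$ has conditional probability at least $e^{-\kappa h\ell|D|}$. Counting such webs by their earliest sites gives
$$\mathcal N(s)\ge cp\,\mathbb P(s\le|\mathcal C_o|\le8\ell^2).$$
For $1\le s\le(\ell/2C_1)^2$, choose $q'\le q$ with mean cascade size $\ell'=2C_1\sqrt s$. By (D1), (A1) and Cauchy–Schwarz,
$$\mathbb P_q(|\mathcal C_o|\ge s)\ge\mathbb P_{q'}(|\mathcal C_o|\ge s)\ge\frac1{4\ell'}.$$
Markov's inequality gives $\mathbb P_q(|\mathcal C_o|>8\ell^2)\le1/(8\ell)$, which also settles the case $s=1$. Hence
$$\mathcal N(s)\asymp ps^{-1/2}\qquad\text{for }1\le s\le s_0:=\max\{1,(\ell/2C_1)^2\}.\tag{E6}$$

In particular, $\mathcal N(1)\asymp p$. Since $s_0\asymp\ell^2\asymp s_m$, (E5), (E6) and monotonicity prove (b).

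Finally,
$$\mathbb E|W|\ge s_0^2\,\mathcal N(s_0)\ge cp\ell^3,\qquad\mathbb E|W|^2\ge s_0^3\,\mathcal N(s_0)\ge cp\ell^5.$$
So (E3) is also sharp for $\delta>c_1$, which proves (a). ∎

## Appendix F: Correlation lengths and durations

We prove Theorem 2 with errors $O_d(\eta)$ in the exponents, which suffices. Take $\eta$ small. Take $q$ close enough to $q_*$ that the error $\epsilon=C\zeta$ in (2) is as small as required below. Constants may now depend on $q$ and $\eta$. Near $h_*$, we have $\mathbb E|W|\asymp\rho\asymp(p_c-p)^{-1}$.

### 1. Upper bound on the correlation lengths

Let $\Lambda(h,\theta)$ be the norm of the symmetric kernel $\sum_z\mathcal T_h(A,B+z)\cosh(\theta z_j)$. It equals the numerical radius of the kernel in which $\cosh(\theta z_j)$ is replaced by $e^{\theta z_j}$.

The numerical radius of an $i$th power is at most the $i$th power of the numerical radius [25]. So (A3) gives
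$$1/\Lambda(h+\Delta,\theta)\ge1/\Lambda(h,\theta)-\Delta.$$
The inequality $\cosh(x/2)\le\frac34+\frac14\cosh x$ gives
$$\Lambda(h,\theta/2)\le\tfrac34\lambda+\tfrac14\Lambda(h,\theta).$$

Put $M=2^{1/(1/2+\eta)}<4$ and $v=(4-M)/32$, and require $\epsilon\le2v^2$. Suppose that $\Lambda(h,\theta)\le(1+v)\lambda(h)$, and that $h'>h$ satisfies $\lambda(h')\le M\lambda(h)$. By (2),
$$\frac{\lambda(h')}{\Lambda(h',\theta)}\ge1-Mv-8\epsilon\ge\frac1{1+4v}.$$
Hence $\Lambda(h',\theta/2)\le(1+v)\lambda(h')$.

This induction starts at $h=0$ for some $\theta>0$, because $|\mathcal C_o|$ has an exponential tail. It yields $\Lambda(h,\theta)\le2\lambda(h)$ for $\theta=c\rho^{-1/2-\eta}$.

By (A5) and the same exponential tail, $\sum_y\Gamma(o,y)e^{\pm\theta y_j}\le C\rho$. Summing over coordinates gives
$$\sum_{\|y\|_\infty\ge t}\Gamma(o,y)\le C\rho\exp\big(-ct\rho^{-1/2-\eta}\big).\tag{F1}$$
In particular, $\xi_j\le C\rho^{1/2+\eta}$.

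### 2. Lower bound on the correlation lengths

Apply Lemma 6 with an even $n>(d+1)/2$, with $r'=(d+1)/2$, and with $r=r'-\eta$. Since $G(o,o)=1$,
$$\sum_yT^{n/2}(o,y)^2\le\int|\hat G|^6|\hat T|^n\le C\rho^{\,n-(d+1)/2+\eta}.$$

Put $t=\rho^{1/2-(2d+2)\eta}$. Let $\Gamma'$ be the restriction of $\Gamma$ to displacements with $|y_j|\le t$ and $\|y\|_\infty\le\rho^{1/2+2\eta}$. Its $(n/2)$th convolution power is supported on at most $Ct\rho^{d/2+2d\eta}$ sites. Since $\Gamma'\le T$, Cauchy–Schwarz gives
$$\Big(\sum_y\Gamma'(o,y)\Big)^n\le C\rho^{\,n-\eta}.$$
Together with (F1), this shows that for large $\rho$,
$$\sum_{|y_j|>t}\Gamma(o,y)\ge\tfrac12\,\mathbb E|W|.\tag{F2}$$
Hence $\xi_j\ge t/\sqrt2$.

### 3. Extents at the critical point

By (F2), (E3) and Cauchy–Schwarz, $\mathbb P_h(D_j\ge t)\ge c/\rho$. By monotonicity, the same bound holds at $h_*$. By (E2), at least half of this lower bound comes from webs of size at most $C\rho^2$, provided $C$ is large. Weighting by $|W|^{-1}$ gives
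$$\mathbb P_c(D_j\ge t)\ge c\rho^{-3}\ge t^{-6-O_d(\eta)}.$$

For the upper bound, define $s$ by $t=s^{(1/2+\eta)^2+\eta}$, and put $\delta=s^{-1/2-\eta}$. Except with probability $Cs^{d+1}e^{-cs^\eta}$, every site within graph distance $s+1$ of $o$ has a backward cluster of size at most $s^\eta$. This event depends only on the arrows.

On this event, the exploration of Appendix E reads at most $Cs^{1+\eta}$ seed variables. Its likelihood ratio between $h_*$ and $h=(1-\delta)h_*$ therefore has second moment at most $(1+C\delta^2)^{Cs^{1+\eta}}\le C$. By Cauchy–Schwarz,
$$\mathbb P_{h_*}(|W|<s,\ D_j\ge t)\le C\,\mathbb P_h(D_j\ge t)^{1/2}+Cs^{d+1}e^{-cs^\eta}.$$
By (F1), the right side decays faster than any power of $s$. Theorem 1(b) now gives
$$\mathbb P_c(D_j\ge t)\le Cs^{-3/2}\le t^{-6+O_d(\eta)}.$$
This completes the proof of Theorem 2. ∎
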